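# Stable linking, and periodic orbits of smooth proper Hamiltonians in $\mathbb R^{2n}$ for an open set of energies of full measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax arguments that lack a priori bounds usually give solutions only for almost every value of a parameter. For a class of smooth indefinite functionals depending linearly and monotonically on the parameter, we show that at almost every value the existence of a solution survives small perturbations. Solutions therefore exist on an open set of full measure.

The main results concern Hamiltonians $H\in C^{2n}(\mathbb R^{2n})$ that tend to infinity. The energies above $\min H$ with no periodic orbit form a set whose closure has measure zero, so they are never dense. If $H(z)/|z|^2\to\infty$, the omitted periods form a bounded set whose closure has measure zero. In $\mathbb R^4$, every such set is omitted by some smooth Hamiltonian with this growth.

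**AMS Subject Classifications:** 34C25, 37J46, 58E05

**Key words:** linking, monotonicity trick, Sard's theorem, almost existence, Hamiltonian Seifert conjecture, superquadratic, subquadratic.

## Significance and explanation

A bounded energy surface of a conservative system need not contain a periodic motion, although almost every one does. A set of probability zero can still be dense, so the exceptional energies might have been found in every interval. This paper shows that for a sufficiently smooth system in Euclidean space they cannot be. Almost every energy lies in an interval that is free of exceptions.

## Introduction

Periodic solutions of a Hamiltonian system
$$\dot z=JH'(z),\qquad z=(p,q)\in\mathbb R^{2n},\tag{0.1}$$
are critical points of a strongly indefinite functional. Benci and Rabinowitz [1] showed how to find them directly by linking. Their applications, like the earlier work [2], depend on a priori bounds. These come from conditions such as
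$$0<H(z)\le\theta\, z\cdot H'(z)\quad\text{for large }|z|,\qquad \theta<\tfrac12 .\tag{0.2}$$

Less is known without such conditions. For a proper Hamiltonian, Hofer and Zehnder [3] found periodic orbits on a dense set of energy levels, and Struwe [4] found them on almost every level. See also [5], [6]. The underlying monotonicity argument of Struwe [7] was put in abstract form by Jeanjean [8] and extended to indefinite functionals by Szulkin and Zou [9]. It gives solutions for almost every value of a parameter.

Exceptional values do occur. Ginzburg and Herman constructed compact regular levels with no periodic orbit (see [10]). In $\mathbb R^4$ such levels exist in class $C^2$ [11], and a smooth example has recently been given [12]. Ginzburg [10] asked how large the set of these aperiodic values can be. It is a $G_\delta$ set, so if it were dense, a generic level in the sense of Baire would have no periodic orbit. To our knowledge this had not been excluded.

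The purpose of this paper is to show that for sufficiently smooth problems of this kind even the *closure* of the exceptional set has measure zero. The abstract result is as follows.

**Theorem 0.3.** *Let $E=E_1\oplus E_2$ be an orthogonal splitting of a separable real Hilbert space, let $\Lambda\subset\mathbb R$ be an open interval, and let*
$$f_\lambda(u)=\tfrac12(Lu,u)-\lambda b(u),\qquad\lambda\in\Lambda .$$
*Suppose that*

$(f_1)$ *$L$ is a bounded self-adjoint Fredholm operator with $LE_i\subset E_i$.*

$(f_2)$ *$b\in C^1(E,\mathbb R)$ and $b\ge0$. For each $R$, the set $D_R=\{u: b(u)\le R,\ |(Lu,u)|\le R\}$ is mapped by $b'$ into a compact set, and its orthogonal projection onto $\ker L$ is bounded.*

$(f_3)$ *There are $v\in E_2$, sets $S\subset v+E_1$ and $Q$, and constants $\alpha>\omega$ such that $S$ and $\partial Q$ link, $Q$ and $b(Q)$ are bounded, and for all $\lambda\in\Lambda$ one has $f_\lambda\ge\alpha$ on $S$ and $f_\lambda\le\omega$ on $\partial Q$.*

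*If $b\in C^\infty$, then $f_\lambda$ has a critical value greater than $\omega$ for every $\lambda$ in an open subset of $\Lambda$ of full measure.*

**Remarks 0.4.** Linking is meant in the sense of [1] and is recalled in §1. Taking $E_2=\{0\}$ gives the mountain pass geometry. The Palais–Smale condition is not assumed, since $b$ may be unbounded along a Palais–Smale sequence.

For (0.1) the same ideas give the next three theorems. Periods are not required to be minimal.

**Theorem 0.5.** *Let $H\in C^{2n}(\mathbb R^{2n},\mathbb R)$ with $H(z)\to\infty$ as $|z|\to\infty$. For every $a$ in an open subset of $(\min H,\infty)$ of full measure, $H^{-1}(a)$ carries a nonconstant periodic solution of (0.1). For each such $a$, this remains true when $H$ is replaced by any Hamiltonian sufficiently close to it in $C^1$.*

**Theorem 0.6.** *Let $H\in C^{2n}(\mathbb R^{2n},\mathbb R)$, and let $Z(H)$ be the set of $T>0$ for which (0.1) has no nonconstant $T$ periodic solution.*

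(i) *If $H(z)/|z|^2\to\infty$ as $|z|\to\infty$, then $Z(H)$ is bounded and its closure has measure zero.*

(ii) *If $H(z)\to\infty$ and $H(z)/|z|^2\to0$ as $|z|\to\infty$, and $H'(z)\ne0$ for large $|z|$, then $Z(H)$ is bounded.*

**Theorem 0.7.** *Let $Z\subset(0,\infty)$ be a bounded set whose closure has measure zero. There is an $H\in C^\infty(\mathbb R^4,\mathbb R)$ with $Z\subset Z(H)$ such that $H>0$ and $H'\neq0$ away from $0$, $H(z)=o(|z|^2)$ at $0$, and $H(z)/|z|^2\to\infty$ as $|z|\to\infty$.*

Theorem 3.3 of [1] gives every period under (0.2), for $H\ge0$ with $H=o(|z|^2)$ at $0$. Theorems 0.6(i) and 0.7 determine exactly which sets of periods can be lost, for smooth $H$ in $\mathbb R^4$, when (0.2) is replaced by superquadratic growth. Theorem 0.6(ii) has the same conclusion as Theorems 4.7 and 4.26 of [1]. It asks for more smoothness but needs no growth condition on $H'$.

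The positive results come from one observation. The pairs $(\lambda,b(u))$ belonging to critical points form a null set in the plane, and so do the pairs (energy, period) belonging to periodic orbits. Hence for almost every $\lambda$, almost every level of $b$ contains no critical point. Such a level confines the minimax deformation, and it continues to do so after a perturbation.

The abstract theory is in §1 and is illustrated in §2 by an elliptic system. A quantitative form of Theorem 0.5 is proved in §3. Theorem 0.6 is proved in §4 and Theorem 0.7 in §5.

## §1. The abstract theorems

We first give the version of Sard's theorem that will be needed. "Null" always refers to Lebesgue measure.

**Lemma 1.1.** *Let $O$ be an open subset of a separable Banach space and let $Y$ be a Banach space. Let $\Psi\in C^k(O,Y)$ and $\Phi\in C^k(O,\mathbb R^2)$, where $1\le k\le\infty$. Suppose that at each zero $x$ of $\Psi$, the operator $\Psi'(x)$ is Fredholm, its kernel has dimension at most $k+1$, and $\Phi'(x)$ has rank at most one on this kernel. Then $\Phi(\Psi^{-1}(0))$ is null.*

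*Proof.* Let $Z_d$ be the set of zeros at which the kernel has dimension $d$. Fix $x_0\in Z_d$ and a bounded projection $\Pi$ onto the range of $\Psi'(x_0)$. Near $x_0$, the equation $\Pi\Psi=0$ defines a $C^k$ manifold $W$ of dimension $d$ containing all nearby zeros of $\Psi$.

For $x\in Z_d\cap W$ we have $T_xW=\ker\Pi\Psi'(x)\supset\ker\Psi'(x)$, and equality holds because the dimensions agree. Thus $x$ is a critical point of $\Phi|_W$. Since $k\ge\max(1,d-1)$, Sard's theorem shows that $\Phi(Z_d\cap W)$ is null. By separability, countably many such sets $W$ cover $Z_d$. ∎

**Corollary 1.2.** *If $(f_1)$ and $(f_2)$ hold and $b\in C^\infty$, then*

$(f_4)$ *the set $\{(\lambda,b(u)):\lambda\in\Lambda,\ f_\lambda'(u)=0\}$ is null in $\mathbb R^2$.*

*Proof.* Take $\Psi(\lambda,u)=Lu-\lambda b'(u)$ and $\Phi(\lambda,u)=(\lambda,b(u))$. Each $u$ is interior to some $D_R$, so $b''(u)$ is compact and $\Psi'$ is Fredholm. A vector $(t,w)$ lies in $\ker\Psi'$ when $(L-\lambda b''(u))w=t\,b'(u)$. For two such vectors, the symmetry of $L-\lambda b''(u)$ gives
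$$t_1(b'(u),w_2)=t_2(b'(u),w_1).$$
This is the rank condition. ∎

Next we recall linking. Let $P_i$ be the projection onto $E_i$ and $B_r$ the closed ball of radius $r$. Consider homotopies $\Phi\in C([0,1]\times E,E)$ such that $\Phi_0$ is the identity and $(t,u)\mapsto P_2\Phi_t(u)-P_2u$ is a compact map. The sets $S$ and $\partial Q$ *link* if every such homotopy with $\Phi_t(\partial Q)\cap S=\emptyset$ for all $t$ satisfies $\Phi_t(Q)\cap S\ne\emptyset$ for all $t$. By [1, Lemmas 1.1 and 1.3], this holds in the following cases, where $\partial Q$ is the boundary of $Q$ in its linear span:

(a) $S=\partial B_\rho\cap E_1$ and $Q=\{re:0\le r\le r_1\}\oplus(B_{r_2}\cap E_2)$, where $e\in E_1$, $\|e\|=1$, $r_1>\rho>0$ and $r_2>0$;

(b) $S=v+E_1$ and $Q=B_r\cap E_2$, where $v\in E_2$ and $\|v\|<r$.

We use deformations of the type employed in [13]. Let $\Gamma$ be the set of homotopies
$$h_t(u)=e^{\theta(t,u)L}u+K(t,u),\qquad 0\le t\le1,$$
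that fix $\partial Q$ pointwise. Here $\theta$ is continuous, real valued and bounded, $K$ is continuous with relatively compact range, and both vanish at $t=0$. The class $\Gamma$ contains the identity and is closed under composition. Set
$$c(\lambda)=\inf_{h\in\Gamma}\ \sup_{u\in Q}f_\lambda(h_1(u)).\tag{1.3}$$

**Proposition 1.4.** *Under $(f_1)$–$(f_3)$, $c$ is nonincreasing and $\alpha\le c(\lambda)\le\sup_Qf_\lambda<\infty$.*

*Proof.* Only the lower bound needs an argument. Given $h\in\Gamma$, put
$$\Phi_t(u)=P_1h_t(u)+v+e^{-\theta(t,u)L}\big(P_2h_t(u)-v\big).$$
This homotopy is of the kind allowed in the definition of linking. Moreover $\Phi_t(u)\in v+E_1$ if and only if $h_t(u)\in v+E_1$, and in that case the two points coincide. Since $h_t$ fixes $\partial Q$, which is disjoint from $S$, it follows that $h_1(Q)$ meets $S$. ∎

The main result of this section says that for almost every $\lambda$, no small compact perturbation removes all the critical points near the level $c(\lambda)$.

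**Theorem 1.5.** *Assume $(f_1)$–$(f_4)$. For almost every $\lambda\in\Lambda$ and every $\delta>0$, there are $R,\varepsilon>0$ with the following property. Suppose that $r\in C^1(E,\mathbb R)$, that $r'(D_R)$ is relatively compact, and that $|r|+\|r'\|\le\varepsilon$ on $D_R$. Then $f_\lambda-r$ has a critical point $u$ with*
$$|f_\lambda(u)-c(\lambda)|<\delta,\qquad b(u)<-c'(\lambda)+\delta .$$

*Proof.* By monotonicity, $(f_4)$ and Fubini's theorem, for almost every $\lambda$ the derivative $c'(\lambda)$ exists and the set $\{b(u):f_\lambda'(u)=0\}$ is null. Fix such a $\lambda$ and write $f=f_\lambda$, $c=c(\lambda)$ and $\beta=-c'(\lambda)\ge0$.

Choose $m\in(\beta,\beta+\delta)$ so that $f$ has no critical point with $b=m$. Choose $R$ so that $D_R\supset\{b\le m,\ |f-c|\le1\}$, and let $C_0>0$ bound $\|b'\|$ on $D_R$. By $(f_1)$ and $(f_2)$,
$$\text{if }u_j\in D_R\text{ and }(Lu_j)\text{ converges, then }(u_j)\text{ has a convergent subsequence.}\tag{1.6}$$

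*Step 1: a barrier.* There are $\sigma>0$ and $0<\eta<(m-\beta)/2$ such that
$$\|f'(u)\|\ge2\sigma\quad\text{if } m-\eta\le b(u)\le m\text{ and }|f(u)-c|\le1.\tag{1.7}$$
Otherwise the compactness of $b'$ and (1.6) would produce a critical point with $b=m$.

*Step 2: a nearly optimal set.* This step is the argument of [7]. For small $s>0$ we have $c(\lambda-s)<c+(\beta+\eta/2)s$. Hence there is $h\in\Gamma$ such that
$$f+sb=f_{\lambda-s}\le c+(\beta+\eta/2)s\quad\text{on }A=h_1(Q).$$
Put $\gamma=\eta s/2$ and $\kappa=(\beta+\eta)s\ge2\gamma$. Then
$$f\le c+\kappa\ \text{ on }A,\qquad b\le\beta+\eta<m-\eta\ \text{ on }A\cap\{f\ge c-\gamma\}.\tag{1.8}$$
Fix $s$ so small that
$$2\kappa<\min(1,\delta,\alpha-\omega),\qquad 3\kappa<\frac{\sigma\eta}{6C_0},\tag{1.9}$$
and set $\varepsilon=\min(\sigma,\gamma/4)$.

*Step 3: a flow for the perturbed functional.* Let $g=f-r$ with $r$ as in the statement, and let
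$$U=\{b\le m,\ |f-c|\le2\kappa\}\subset D_R.$$
It suffices to find a critical point of $g$ in $U$. Suppose there is none. Write $g'(u)=Lu-k(u)$. Since $k(U)$ is relatively compact, (1.6) gives $\nu>0$ with $\|g'\|\ge2\nu$ on $U$.

A finite net for $k(U)$ and a partition of unity provide a locally Lipschitz map $\tilde k:E\to E$ with relatively compact range and $\|\tilde k-k\|\le\nu$ on $U$. Let $\chi:E\to[0,1]$ be locally Lipschitz, equal to $0$ outside $\{b<m,\ |f-c|<2\kappa\}$, and equal to $1$ on
$$U_1=\{b\le m-\eta/2,\ |f-c|\le3\kappa/2\}.$$
The equation $\dot\xi=-\chi(\xi)(L\xi-\tilde k(\xi))$ defines a global flow $\xi_t$, whose nonconstant trajectories lie in $U$. With $\theta(t,u)=-\int_0^t\chi(\xi_{t'}(u))\,dt'$,
$$\xi_t(u)=e^{\theta(t,u)L}u+\int_0^te^{(\theta(t,u)-\theta(t',u))L}\,(\chi\tilde k)(\xi_{t'}(u))\,dt'.$$
For bounded $t$, the integral stays in a compact set, because the closed convex hull of a compact set is compact. By (1.9), the flow fixes $\partial Q$. Thus on any bounded time interval it defines, after rescaling time, an element of $\Gamma$.

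On $U$, the vector $Lu-\tilde k(u)$ differs from $g'(u)$ by at most $\|g'(u)\|/2$. Hence along trajectories
$$-\frac{dg}{dt}\ge\frac12\chi\|g'\|^2,\qquad\Big|\frac{db}{dt}\Big|\le\frac32C_0\chi\|g'\|.\tag{1.10}$$
In particular, $f$ increases by at most $2\varepsilon$ along any trajectory.

*Step 4: descent.* Choose $t_*$ with $2\nu^2t_*>3\kappa$, and let $u\in A$. We claim that $f(\xi_t(u))\le c-\gamma$ for some $t\in[0,t_*]$.

Suppose not. Then $b(u)<m-\eta$ by (1.8). On $[0,t_*]$ we have $c-\gamma<f\le c+\kappa+2\varepsilon$, and $g$ decreases by at most $\kappa+\gamma+2\varepsilon\le3\kappa$.

While $m-\eta\le b\le m$, (1.7) gives $\|g'\|\ge\sigma$, so (1.10) gives
$$-\frac{dg}{dt}\ge\frac{\sigma}{3C_0}\Big|\frac{db}{dt}\Big|.$$
Reaching $b=m-\eta/2$ would therefore lower $g$ by at least $\sigma\eta/(6C_0)>3\kappa$, which is impossible. So the trajectory stays in $U_1$. There $\chi=1$, and $g$ decreases by at least $2\nu^2t_*>3\kappa$. This contradiction proves the claim.

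It follows that $f\le c-\gamma+2\varepsilon\le c-\gamma/2$ on $\xi_{t_*}(A)$, contrary to (1.3). ∎

**Corollary 1.11.** *Assume $(f_1)$–$(f_4)$. For $M>0$, let $\Lambda_M$ be the interior of the set of $\lambda\in\Lambda$ for which $f_\lambda$ has a critical point with $f_\lambda>\omega$ and $b<M$. Then $\Lambda_M$ contains almost every $\lambda$ with $-c'(\lambda)<M$. If $f_\lambda\le C$ on $Q$ for all $\lambda\in\Lambda$, then*
$$|\Lambda\setminus\Lambda_M|\le(C-\omega)/M .$$

*Proof.* Apply Theorem 1.5 with $\delta<\min(\alpha-\omega,\,M+c'(\lambda))$ and $r=(\lambda'-\lambda)b$, for $\lambda'$ near $\lambda$. Then $f_\lambda-r=f_{\lambda'}$, which gives the first assertion. The second follows from $\int_\Lambda(-c')\le C-\omega$. ∎

*Proof of Theorem 0.3.* By Corollaries 1.2 and 1.11, the open set $\bigcup_M\Lambda_M$ has full measure in $\Lambda$. ∎

## §2. An example

Hypothesis $(f_4)$ can hold when $b$ is not smooth on $E$, because Lemma 1.1 may be applied in another space. Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a smooth bounded domain. Consider the system
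$$-\Delta u=\lambda G_u(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(x)\in\mathbb R^m.\tag{2.1}$$

**Theorem 2.2.** *Let $G\in C^\infty(\overline\Omega\times\mathbb R^m)$ be nonnegative, with $|G_u|\le C(1+|u|^s)$ for some $1<s<(N+2)/(N-2)$. Suppose that, uniformly in $x$, $G/|u|^2$ tends to $0$ as $u\to0$ and to $\infty$ as $|u|\to\infty$. Then (2.1) has a nontrivial solution for every $\lambda$ in an open subset of $(0,\infty)$ of full measure.*

Existence for almost every $\lambda$ is the usual conclusion in this setting; see [8], [14].

*Proof.* Take $E=E_1=W_0^{1,2}$, $L=I$ and $b(u)=\int_\Omega G(x,u)$. Then $(f_1)$ is clear, and $(f_2)$ follows from the compact Sobolev embedding.

Let $\Lambda=(\lambda_1,\lambda_2)$ with $0<\lambda_1<\lambda_2<\infty$. We have $b(u)=o(\|u\|^2)$ at $0$, and $f_{\lambda_1}(re)\to-\infty$ as $r\to\infty$ for any $e\ne0$. So $(f_3)$ holds with the sets (a) and $\omega=0$.

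By elliptic regularity, all solutions belong to $X=W^{2,p}\cap W_0^{1,p}$ for $p>N$. The map $(\lambda,u)\mapsto-\Delta u-\lambda G_u(x,u)$ is smooth and Fredholm from $\Lambda\times X$ to $L^p$, and $b$ is smooth on $X$. The linearization in $u$ is symmetric in $L^2$, so the rank condition follows as in Corollary 1.2. Lemma 1.1 gives $(f_4)$, and Corollary 1.11 completes the proof. ∎

## §3. Applications to Hamiltonian systems with prescribed energy

In a smooth family of periodic orbits, the energy and the period are functionally dependent. This relation is classical; see [15]. Lemma 1.1 turns it into a statement about all periodic orbits, however degenerate.

**Lemma 3.1.** *If $H\in C^{2n}(\mathbb R^{2n},\mathbb R)$, the set of $(a,T)$ such that (0.1) has a $T$ periodic solution of energy $a$ is null in $\mathbb R\times(0,\infty)$.*

*Proof.* Constant solutions contribute a null set by Sard's theorem for $H$. Let $\varphi_t$ be the flow of $X=JH'$. On the open set where $T>0$, $X(z)\ne0$ and $\varphi_T(z)$ is defined, put
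$$\Psi(z,T)=\varphi_T(z)-z,\qquad\Phi(z,T)=(H(z),T).$$
These maps are of class $C^{2n-1}$. At a zero of $\Psi$, the kernel of $\Psi'$ consists of the $(w,t)$ with $D\varphi_T\,w=w-tX$. Since $X\neq0$, its dimension is at most $2n$.

The map $D\varphi_T$ preserves the symplectic form $\omega_0$. So two kernel vectors satisfy
$$\omega_0(w_1,w_2)=\omega_0(w_1-t_1X,\,w_2-t_2X).$$
This reduces to $t_1\,H'(z)\cdot w_2=t_2\,H'(z)\cdot w_1$, and Lemma 1.1 applies. ∎

For the rest of this section, $H\in C^{2n}(\mathbb R^{2n},\mathbb R)$, $a_-<a_+$, and $N$ is a compact component of $H^{-1}([a_-,a_+])$ containing no critical point of $H$. Put $\Sigma_a=N\cap H^{-1}(a)$. The gradient flow identifies $N$ with $\Sigma_{a_-}\times[a_-,a_+]$. By the Jordan–Brouwer theorem, $\mathbb R^{2n}\setminus N$ has two components, with boundaries $\Sigma_{a_-}$ and $\Sigma_{a_+}$. Write $\|K\|_N=\max_N(|K|+|K'|)$.

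For $a\in(a_-,a_+)$, call $\ell>0$ a *stable bound* at $a$ if the following holds for some $\varepsilon>0$. Every Hamiltonian $K\in C^1(\mathbb R^{2n},\mathbb R)$ with $\|K-H\|_N<\varepsilon$ has a periodic solution in $N\cap K^{-1}(a)$ of period at most $\ell$. Let $\tau(a)$ be the infimum of the stable bounds, with $\inf\emptyset=\infty$.

Adding constants to $K$ shows that a stable bound at $a$ is also a stable bound at all nearby energies. Hence $\tau$ is upper semicontinuous, and the set $\{\tau<\infty\}$ is open.

**Theorem 3.2.** *If $N$ lies in the cylinder $\{p_1^2+q_1^2<R^2\}$, then*
$$\int_{a_-}^{a_+}\tau(a)\,da\le\pi R^2 .$$

The example $H=\pi|z|^2$ shows that the constant cannot be lowered. The corresponding bound for the least period on $\Sigma_a$ is implicit in [5, §4.2]. The least period is lower semicontinuous, however, so that bound does not give an open set.

The proof uses the following application of linking. It is essential for us that the period is exactly one.

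**Proposition 3.3** (Hofer–Zehnder [5, Chapter 3, Theorem 2]). *Let $F\in C^\infty(\mathbb R^{2n},[0,m])$ vanish on a nonempty open set and equal $m$ outside a compact subset of $\{p_1^2+q_1^2<R^2\}$. If $m>\pi R^2$, then $\dot z=JF'(z)$ has a nonconstant solution of period $1$.*

We also need a compactness statement.

**Lemma 3.4.** *Let $K,K_j\in C^1$, with $K'\ne0$ on $N$ and $\|K_j-K\|_N\to0$. Suppose that $K_j$ has a $T_j$ periodic solution in $N$ of energy $a_j$, and that $(T_j)$ is bounded. Then along a subsequence $a_j\to a$ and $T_j\to T>0$, and $K$ has a $T$ periodic solution in $N$ of energy $a$.*

*Proof.* Rescale the solutions to have period one, so that $\dot z_j=T_jJK_j'(z_j)$. A subsequence converges uniformly to a solution of $\dot z=TJK'(z)$. If $T=0$, then $z$ is constant. The identity $\int_0^1K_j'(z_j)\,dt=0$ then gives $K'(z)=0$, which is impossible. ∎

*Proof of Theorem 3.2.* Let $\mathcal P$ be the set of $(a,T)$ for which $\Sigma_a$ carries a $T$ periodic solution. By Lemmas 3.1 and 3.4, it is null and closed in $[a_-,a_+]\times(0,\infty)$. Suppose that $\int\tau>\pi R^2$.

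*Step 1.* We find finitely many disjoint intervals $[a_i,a_i']\subset(a_-,a_+)$ and numbers $T_i>0$ such that
$$T_i<\min\big(\tau(a_i),\tau(a_i')\big),\qquad\big([a_i,a_i']\times\{T_i\}\big)\cap\mathcal P=\emptyset,\tag{3.5}$$
$$\sum_iT_i(a_i'-a_i)>\pi R^2.\tag{3.6}$$

Call $a$ *good* if it has two properties:

- the closed set $\mathcal P_a=\{T:(a,T)\in\mathcal P\}$ is null;
- for each rational $T<\tau(a)$, the point $a$ is a limit from the right of points of $\{\tau>T\}$.

A subset of $\mathbb R$ has only countably many points that are isolated from the right. Together with Fubini's theorem, this shows that almost every $a$ is good.

Approximate $\tau$ from below by simple functions. This gives finitely many disjoint compact sets $C_k$ of good points, and numbers $\ell_k>0$, with $\tau>\ell_k$ on $C_k$ and $\sum\ell_k|C_k|>\pi R^2$.

For $a\in C_k$, choose a rational $T\in(\ell_k,\tau(a))$ outside $\mathcal P_a$. Since $a$ is good and $\mathcal P$ is closed, there are arbitrarily short intervals $[a,a']$ that satisfy (3.5) with this $T$. These form a Vitali cover of $C_k$. Vitali's theorem, applied in disjoint neighborhoods of the sets $C_k$, gives a finite disjoint family satisfying (3.6).

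*Step 2.* We remove the short orbits at the endpoints. Let $\varepsilon>0$, and let $e$ be $a_i$ or $a_i'$. Since $T_i<\tau(e)$, there is a Hamiltonian $K_e$ with $\|K_e-H\|_N<\varepsilon$ that has no periodic solution in $N$ of energy $e$ and period at most $T_i$.

Take smooth cutoff functions $\chi_e$, independent of $\varepsilon$, with disjoint supports and with $\chi_e=1$ near $\Sigma_e$. Set
$$K=H+\sum_e\chi_e(K_e-H).$$
Then $\|K-H\|_N=O(\varepsilon)$. For small $\varepsilon$, we have $K'\ne0$ on $N$ and $K=K_e$ near $N\cap K^{-1}(e)$. Also $K<\min a_i$ on $\Sigma_{a_-}$ and $K>\max a_i'$ on $\Sigma_{a_+}$. By the choice of $K_e$, (3.5) and Lemma 3.4, for small $\varepsilon$ the Hamiltonian $K$ has in $N$

(A) no periodic solution of energy $a_i$ or $a_i'$ with period at most $T_i$;

(B) no $T_i$ periodic solution with energy in $[a_i,a_i']$.

By Lemma 3.4 these properties persist under small $C^1$ perturbations, so we may assume that $K\in C^\infty$. The same lemma gives $\eta>0$ such that (A) holds at all energies within $\eta$ of $a_i$ or $a_i'$.

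*Step 3.* Choose a smooth function $\phi$ with $\phi(a_-)=0$ such that

- $\phi'=0$ outside the intervals $[a_i,a_i']$;
- $0\le\phi'\le T_i$ on $[a_i,a_i']$;
- $\phi'=T_i$ on $[a_i+\eta,a_i'-\eta]$.

By (3.6), $m=\phi(a_+)$ exceeds $\pi R^2$ if $\eta$ is small. On $N$, the function $\phi\circ K$ equals $0$ near $\Sigma_{a_-}$ and $m$ near $\Sigma_{a_+}$. Extend it by these constants to $\mathbb R^{2n}$. Either this extension, or $m$ minus it, satisfies the hypotheses of Proposition 3.3.

The resulting nonconstant solution lies in $N\cap K^{-1}(a)$ for some $a$ with $\phi'(a)>0$. After rescaling time, and reversing it if necessary, it becomes a $\phi'(a)$ periodic solution for $K$. Now $a\in[a_i,a_i']$ for some $i$. If $a$ is within $\eta$ of an endpoint, this contradicts (A). Otherwise $\phi'(a)=T_i$, which contradicts (B). ∎

*Proof of Theorem 0.5.* The critical values of $H$ form a closed null set. Let $[a_-,a_+]\subset(\min H,\infty)$ be any interval of regular values, and apply Theorem 3.2 to a component of its preimage. The set $\{\tau<\infty\}$ is open and has full measure in $(a_-,a_+)$. The union of these sets has the required properties. ∎

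**Remark 3.7.** We do not know whether the smoothness $C^{2n}$ can be reduced to $C^2$. Nor do we know whether every compact null set can consist of aperiodic regular values. The analogous question for periods is settled in §5.

## §4. Applications to superquadratic and subquadratic Hamiltonian systems

We use the setting of [1, §3], with loops of period one. Let $E=W^{1/2,2}(\mathbb R/\mathbb Z,\mathbb R^{2n})$ and $A(z)=\int_0^1p\cdot\dot q\,dt$. There is a splitting $E=E^+\oplus E^0\oplus E^-$, orthogonal both in $E$ and in $L^2$, in which $E^0$ consists of the constants. The norm is chosen so that
$$A(z)=\|z^+\|^2-\|z^-\|^2,\qquad\|z^0\|=|z^0|.$$
The embedding $E\subset L^\mu$ is compact for every finite $\mu$.

Let $\Pi(H)$ be the interior of $(0,\infty)\setminus Z(H)$. A multiple of a period is a period, so
$$k\,\Pi(H)\subset\Pi(H),\qquad k=1,2,\dots\tag{4.1}$$
The multiples of an interval cover a half line. Hence $Z(H)$ is bounded as soon as $\Pi(H)\ne\emptyset$.

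Suppose now that $H\in C^{2n}$, $H\ge0$ and $H\to\infty$. Fix $\mu>1$ and put $H_*=\min(H,|z|^\mu)$. For $M>0$, take a smooth compactly supported $\chi$ with values in $[0,1]$ and $\chi=1$ on $\{H_*\le M\}$. Set
$$H_M=\chi H+(1-\chi)|z|^\mu,\qquad b_M(z)=\int_0^1H_M(z)\,dt.$$
Then $H_M\in C^{2n}$, and
$$H_*\le H_M\le\max(H,|z|^\mu),\qquad H_M=H\ \text{ on }\{H_M<M\}.\tag{4.2}$$
For a fixed choice of sign, let $f_{M,T}=\pm(A-Tb_M)$.

**Lemma 4.3.** *Let $I\subset(0,\infty)$ be an open interval, and let $E_1,E_2$ be $E^+$ and $E^0\oplus E^-$ in either order. Suppose that for each $M$ the family $f_{M,T}$, $T\in I$, satisfies $(f_3)$ and is at most $C$ on $Q$, where $\omega$ and $C$ do not depend on $M$. Suppose also that $\mp TH(z)\le\omega$ whenever $T\in I$ and $H'(z)=0$. Then $\Pi(H)$ has full measure in $I$.*

*Proof.* The family has the form considered in §1, with $\lambda=\pm T$ and $\ker L=E^0$, and $(f_1)$ holds. A sublevel set of $b_M$ is bounded in $L^\mu$. On such a set, $z^0$ is bounded and $H_M'(z)$ is bounded in the dual of $L^\mu$. The compact embedding therefore gives $(f_2)$.

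Critical points are classical solutions of $\dot z=TJH_M'(z)$, as in [1, §3], and $b_M(z)$ is their energy. So $(f_4)$ follows from Lemma 3.1.

By (4.2), a critical point with $b_M<M$ gives a $T$ periodic solution of (0.1). If also $f_{M,T}>\omega$, this solution is nonconstant. Corollary 1.11 now gives $|I\setminus\Pi(H)|\le(C-\omega)/M$. Let $M\to\infty$. ∎

*Proof of Theorem 0.6(i).* Assume first that $H\ge0$ and that $H=0$ near the origin. Take the plus sign, $\mu=4$, $E_1=E^+$, and $I=(T_1,T_2)$ with $0<T_1<T_2<\infty$.

Fix a unit vector $e\in E^+$. Choose $d$ with $T_1d\|e\|_{L^2}^2\ge2$ and $T_1d\ge1$. There is $d'>0$ with $H_*\ge d|z|^2-d'$. For $z=re+z^0+z^-$ and $T\in I$,
$$f_{M,T}(z)\le r^2-\|z^-\|^2-T_1d\big(r^2\|e\|_{L^2}^2+|z^0|^2\big)+T_1d'\le T_1d'-\|z\|^2 .$$
Also $f_{M,T}\le0$ on $E_2$. Take $Q$ as in (a), with $r_1=r_2=1+\sqrt{T_1d'}$. Then $f_{M,T}\le0$ on $\partial Q$ and $f_{M,T}\le T_1d'$ on $Q$.

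Since $H_M\le C_M|z|^4$, the functionals have a positive lower bound, uniform in $T\in I$, on a small sphere in $E^+$. Thus Lemma 4.3 applies with $\omega=0$, and $\Pi(H)$ has full measure in $(0,\infty)$.

For general $H$, take a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,H(0)+1]$ and $\phi'=1$ on $[H(0)+2,\infty)$. The case just treated applies to $\phi\circ H$.

A nonconstant periodic orbit of a vector field with Lipschitz constant $\ell$ has period at least $2\pi/\ell$ [16]. So there is $T_0>0$ such that every nonconstant orbit of $\phi\circ H$ with period less than $T_0$ lies outside the compact invariant set $\{H\le H(0)+2\}$. Such an orbit solves (0.1). Hence $\Pi(H)$ has full measure in $(0,T_0)$. By (4.1), it has full measure in $(0,\infty)$ and contains a half line. ∎

*Proof of Theorem 0.6(ii).* Adding a constant, we may assume that $H\ge0$. Let $m_0$ be the largest critical value of $H$. Take the minus sign, $\mu=3/2$, $E_1=E^0\oplus E^-$, and a unit vector $e\in E^+$. We claim that as $R\to\infty$,
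$$\int_0^1H_*\big(R(e+w)\big)\,dt\to\infty\quad\text{uniformly for }w\in E_1\text{ with }\|w^-\|^2\le3m_0+2.\tag{4.4}$$

Indeed, let $R_j\to\infty$ and let $w_j$ be such points. Along a subsequence, $w_j^-$ converges weakly and almost everywhere, and $w_j^0$ either converges or tends to infinity. In the first case, $e+w_j$ converges almost everywhere to a function whose $E^+$ component is $e$, and which is therefore nonzero. In the second case, $|e+w_j|\to\infty$ almost everywhere. In both cases Fatou's lemma shows that the integrals tend to infinity. This proves (4.4).

Fix $R$ so that the integral in (4.4) is at least $(3m_0+2)/2$. Put
$$I=(2R^2,3R^2),\qquad S=Re+E_1,\qquad\omega=3m_0R^2,\qquad\alpha=\omega+R^2.$$
For $z=R(e+w)\in S$ and $T\in I$,
$$f_{M,T}(z)=Tb_M(z)+R^2\|w^-\|^2-R^2\ge\alpha,$$
because one of the first two terms is at least $(3m_0+2)R^2$ and the other is nonnegative.

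By (4.2) and the subquadratic growth of $H$, we have $f_{M,T}(z)\le C-\frac12\|z\|^2$ on $E^+$, with $C$ independent of $M$ and of $T\in I$. So $(f_3)$ holds with the sets (b), for a large ball $Q\subset E^+$. Finally, $TH\le\omega$ at the critical points of $H$. Lemma 4.3 shows that $\Pi(H)\neq\emptyset$, so $Z(H)$ is bounded. ∎

## §5. Superquadratic Hamiltonians which omit periods

To prove Theorem 0.7, we construct an integrable Hamiltonian that omits the given periods. It grows only quadratically near the two coordinate planes. A symplectic change of variables then coils up these planes and makes the growth superquadratic everywhere.

**Lemma 5.1.** *Let $Y\subset[2,\infty)$ be closed and null, and let $G$ be continuous on $[0,\infty)$. There is a function $g(s,y)$ in $C^\infty(\mathbb R^2)$ such that*

(i) *$g=0$ if $s\le1$ or $y\le0$, and $g_s,g_y\ge0$ everywhere;*

(ii) *$g_y<1$ wherever $g_s\in Y$;*

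(iii) *$g(s,y)\ge G(s)$ if $s\ge2$ and $y\ge1$.*

*Proof.* Set $g=0$ for $s\le1$. Suppose that $g$ has been defined for $s\le j$ and satisfies (i) and (ii). Suppose also that $g_s(s,y)=V_j(y)$ for $s$ near $j$, where $V_j$ is nondecreasing. Finally, suppose that for some $y_j\in[0,1)$, the function $V_j$ is constant and $w=g_y(j,\cdot)$ vanishes on $[y_j,\infty)$. For $j=1$ these conditions hold with $V_1=0$ and $y_1=0$.

Choose $y_{j+1}\in(y_j,1)$. Add to $V_j$ a smooth nondecreasing function that vanishes for $y\le y_j$ and is constant for $y\ge y_{j+1}$. Call the sum $V$. We arrange that its final value lies outside $Y$ and is at least $2\max_{[j+1,j+2]}G$.

The set $V^{-1}(Y)$ is then a compact subset of the open set $\{w<1\}\cap(0,y_{j+1})$. Enclose it in the interior of a finite union $K$ of disjoint compact intervals lying in that open set. Choose $\varepsilon>0$ with $w\le1-3\varepsilon$ on $K\cup[y_j,\infty)$.

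The compact set $B=\{y:V(y)\in Y,\ V'(y)\ge\varepsilon/2\}$ is null, because $V$ is a local diffeomorphism near it. Hence there is an increasing diffeomorphism $\kappa$ of $\mathbb R$, equal to the identity outside $K$, with $\kappa'\ge\frac12$ everywhere and $\kappa'\ge\varepsilon^{-1}\max V'$ on $B$. The function $V_{j+1}=V\circ\kappa^{-1}$ satisfies
$$V_{j+1}'\le\varepsilon\quad\text{wherever }V_{j+1}\in Y.\tag{5.2}$$

Choose $0<d<\frac12$ with $d\max(V_j'+V_{j+1}')\le\varepsilon$. For $j\le s\le j+1$, define
$$g_s=(1-\vartheta(s))V_j+\vartheta(s)V_{j+1},$$
where $\vartheta$ is smooth with values in $[0,1]$, equals $0$ near $j$, and equals $1$ for $s\ge j+d$.

Suppose that $g_s(s,y)\in Y$. Then $y\in K\cup[y_j,\infty)$, since elsewhere $V_j=V=V_{j+1}\notin Y$. If $s\le j+d$, then $g_y\le w+\varepsilon<1$. If $s\ge j+d$, then (5.2) gives $g_y\le w+2\varepsilon<1$. Thus (ii) and the other inductive hypotheses persist.

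Finally, for $y\ge1$ we have $g(j+1,y)\ge\max_{[j+1,j+2]}G$. Since $g_s\ge0$, this gives (iii). ∎

Write $I_j=\pi(p_j^2+q_j^2)$ for $j=1,2$. The next lemma uses the cotangent lift of a coiling map, a device familiar from symplectic embedding problems; compare [17].

**Lemma 5.3.** *There is a symplectic diffeomorphism $\psi$ of $\mathbb R^4$, equal to the identity near $0$, such that for every $k$*
$$|\psi(z)|\le C_k(1+|z|)^{3/4}\quad\text{on }\{\min(I_1,I_2)\le k\}.$$

*Proof.* Choose a smooth positive function $\ell(R)$ with $0\le R\ell'/\ell\le\frac12$, equal to $1$ for $R\le1$ and to a multiple of $\sqrt R$ for large $R$. The ellipses with $q$-semiaxis $R\ell(R)$ and $p$-semiaxis $R/\ell(R)$ foliate the punctured plane and enclose area $\pi R^2$. Action-angle coordinates give an area preserving diffeomorphism of $\mathbb R^2$, equal to the identity near $0$, that takes the circle of radius $R$ to the corresponding ellipse.

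Apply this map in both planes $(p_j,q_j)$. The image $(P,X)$ of $z$ satisfies
$$|P|\le C(1+|z|)^{1/2},\qquad|X|\le C(1+|z|)^{3/2}.$$
Moreover, $\min(|X_1|,|X_2|)$ is bounded when $\min(I_1,I_2)$ is.

It now suffices to find a diffeomorphism $D$ of $\mathbb R^2$, equal to the identity near $0$, such that
$$|D(X)|\le C(1+|X|)^{1/2},\qquad\|D'(X)^{-1}\|\le C_w\ \text{ if }\min(|X_1|,|X_2|)\le w.\tag{5.4}$$
We then take $\psi(z)=\big(D'(X)^{-\mathsf T}P,\ D(X)\big)$.

Let $(r,\theta)$ be polar coordinates for $X$. Choose smooth functions as follows:

- $x(r)$ is a diffeomorphism of $[0,\infty)$, equal to $r$ near $0$ and to $\sqrt r$ for $r\ge1$;
- $t(x)$ equals $0$ near $0$ and $x$ for $x\ge1$;
- $\zeta(x)\in[0,1]$ equals $0$ for $x\le1$ and $1$ for $x\ge2$;
- $\chi(\theta)\in[0,1]$ has period $\pi/2$, equals $1$ near $0$, and is supported where $\cos4\theta>0$.

Let $D(X)$ have polar coordinates
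$$\rho=x-B(x,\theta),\qquad\varphi=\theta+t(x),\qquad\text{where }B=\varepsilon\,\zeta(x)\chi(\theta)\arctan(x^2\sin4\theta).$$
The map $(r,\theta)\mapsto(x,\varphi)$ is a diffeomorphism of the plane. At fixed $\varphi$, we have $d\rho/dx=1-B_x+B_\theta$. Since $|B_x|\le C\varepsilon$ and $B_\theta\ge-C\varepsilon$, this is at least $\frac12$ for small $\varepsilon>0$. As $B$ is bounded, $D$ is a diffeomorphism and satisfies the first estimate in (5.4).

Suppose that $\min(|X_1|,|X_2|)\le w$ and $r\to\infty$. Then $\sigma=r\sin4\theta$ satisfies $|\sigma|\le4w$, while $\cos4\theta\to1$ and eventually $\zeta=\chi=1$. In the orthonormal coframes $(dr,r\,d\theta)$ and $(d\rho,\rho\,d\varphi)$,
$$D'(X)=\begin{pmatrix}0&-4\varepsilon/(1+\sigma^2)\\ 1/2&0\end{pmatrix}+o(1).$$
This gives the second estimate in (5.4). ∎

*Proof of Theorem 0.7.* Multiplying a Hamiltonian by a constant rescales its periods. So we may assume that $Z\subset(0,\frac13]$ and that $Z$ is closed in $(0,\infty)$. The set
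$$\Omega=\{k/T:\ T\in Z,\ k=1,2,\dots\}\subset[3,\infty)$$
is closed and null, being locally a finite union of compact null sets.

Let $\psi$ be given by Lemma 5.3. For each positive integer $k$, the number
$$m_k=\sup_{I_1\le k}\big(k|\psi(z)|^2-I_2\big)$$
is finite. Choose a continuous $G$ with $G\ge m_k$ on $[k-1,k]$, and let $g$ be given by Lemma 5.1 with $Y=\Omega-1$.

Let $\phi$ be smooth, with $\phi(0)=\phi'(0)=0$, $0<\phi'\le1$ on $(0,\infty)$, and $\phi'=1$ on $[1,\infty)$. Define
$$h=\phi(I_1)+\phi(I_2)+g(I_1,I_2),\qquad H=h\circ\psi^{-1}.$$
Put $\nu_j=\partial h/\partial I_j$. Then $\nu_j>0$ wherever $I_j>0$. So $H>0$ and $H'\ne0$ away from $0$. Also $H(z)=o(|z|^2)$ at $0$.

*Growth.* Let $k\ge3$. If $I_1\in[k-1,k]$ and $I_2\ge1$, then
$$k|\psi|^2\le I_2+G(I_1)\le h+1.$$
Thus for any $k_0\ge3$ we have $|\psi|^2\le(h+1)/k_0$ on $\{I_1\ge k_0,\ I_2\ge1\}$. On the complement, Lemma 5.3 gives $|\psi|^2=o(|z|^2)$, while $h\ge\pi|z|^2-2$. Since $k_0$ is arbitrary, $h/|\psi|^2\to\infty$ at infinity. In other words, $H(z)/|z|^2\to\infty$.

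*Periods.* The flows of $H$ and $h$ are conjugate. The flow of $h$ preserves $I_1$ and $I_2$, and rotates the $j$th plane through $\nu_j$ turns per unit time. Suppose that it has a nonconstant $T$ periodic orbit with $T\in Z$. Then $\nu_j\in\Omega$, and in particular $\nu_j\ge3$, for each $j$ with $I_j>0$.

If $I_1=0$, then $I_2>0$ and $\nu_2=\phi'(I_2)\le1$, which is impossible.

If $I_1>0$, then $\nu_1\ge3$ forces $g_s\ge2$. By Lemma 5.1(i), $I_1>1$ and $I_2>0$. Hence $g_s=\nu_1-1\in Y$. Lemma 5.1(ii) now gives $\nu_2=\phi'(I_2)+g_y<2$, which is again impossible.

Therefore $Z\subset Z(H)$. ∎

## References

[1] V. Benci and P. H. Rabinowitz, Critical point theorems for indefinite functionals, MRC Technical Summary Report 1927 (1979); Invent. Math. 52 (1979), 241–273.

[2] P. H. Rabinowitz, Periodic solutions of Hamiltonian systems, Comm. Pure Appl. Math. 31 (1978), 157–184.

[3] H. Hofer and E. Zehnder, Periodic solutions on hypersurfaces and a result by C. Viterbo, Invent. Math. 90 (1987), 1–9.

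[4] M. Struwe, Existence of periodic solutions of Hamiltonian systems on almost every energy surface, Bol. Soc. Brasil. Mat. 20 (1990), 49–58.

[5] H. Hofer and E. Zehnder, *Symplectic Invariants and Hamiltonian Dynamics*, Birkhäuser, 1994.

[6] J. W. Fish and H. Hofer, Almost existence from the feral perspective and some questions, arXiv:2006.16351.

[7] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, Acta Math. 160 (1988), 19–64.

[8] L. Jeanjean, On the existence of bounded Palais–Smale sequences and application to a Landesman–Lazer type problem set on $\mathbb R^N$, Proc. Roy. Soc. Edinburgh Sect. A 129 (1999), 787–809.

[9] A. Szulkin and W. Zou, Homoclinic orbits for asymptotically linear Hamiltonian systems, J. Funct. Anal. 187 (2001), 25–41.

[10] V. L. Ginzburg, The Hamiltonian Seifert conjecture: examples and open problems, arXiv:math/0004020.

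[11] V. L. Ginzburg and B. Z. Gürel, A $C^2$-smooth counterexample to the Hamiltonian Seifert conjecture in $\mathbb R^4$, Ann. of Math. 158 (2003), 953–976.

[12] Á. González-Prieto, E. Miranda, D. Peralta-Salas and I. Ramos, A smooth counterexample to the Hamiltonian Seifert conjecture in dimension four, arXiv:2612.39742.

[13] P. H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, CBMS Regional Conference Series 65, Amer. Math. Soc., 1986.

[14] M. Schechter and W. Zou, Superlinear problems, Pacific J. Math. 214 (2004), 145–160.

[15] W. B. Gordon, On the relation between period and energy in periodic dynamical systems, J. Math. Mech. 19 (1969), 111–114.

[16] J. A. Yorke, Periods of periodic solutions and the Lipschitz constant, Proc. Amer. Math. Soc. 22 (1969), 509–512.

[17] L. Guth, Symplectic embeddings of polydisks, Invent. Math. 172 (2008), 477–489.
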